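# A SHORT PROOF OF THE UTILITY BOUND FOR SCALE-CALIBRATED LAYER-WISE CLIPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially private training often adjusts its clipping scales through noisy feedback. For the per-layer method SCP-Clip, the main theorem of Anonymous (2026) bounds the resulting gradient estimation error. Its proof shows that every scale tracks a moving equilibrium from both sides, using a piecewise potential and its smoothness properties. We give a shorter proof that does not establish two-sided tracking. Only a scale above the equilibrium adds clipping error, and this overshoot is controlled by expanding one square under a square root. The argument uses no derivatives and no split into small and large errors. It proves the full theorem, for every horizon and step size, from half of the original stability condition.

## 1 INTRODUCTION

Differentially private stochastic gradient descent (DP-SGD) protects training examples by clipping their gradients and perturbing the sum (Abadi et al., 2016). Clipping each layer separately saves memory, but every layer then needs a suitable scale (He et al., 2023). SCP-Clip (Anonymous, 2026) learns these scales in a preconditioned space, using the private slack feedback of Zou et al. (2026). We call the SCP-Clip paper *the source*.

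The main result of the source, its Theorem 4.2, bounds the mean squared error of the private gradient. The bound has terms for sampling, privacy noise, clipping at equilibrium, and the cost of learning the scales. The last term is the difficult one, because the log-scales are unbounded, the equilibria move with the training history, and their movement is controlled only in first moment.

However, the original proof establishes more than the theorem needs. A scale that is too small clips less. It also amplifies noise, but the theorem already charges for noise at the actual scale. We therefore analyze overshoot alone, with the following results:

1. We prove the theorem in two short steps (Appendix A), using no lemma from the source.
2. We show that the feedback needs to be restoring only above the reference scale, which need not be an equilibrium.
3. We verify this weaker condition for quantile reference scales, obtaining a bound with no stability assumption.

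## 2 PRELIMINARIES

**Notation.** We write $a_+=\max\{a,0\}$, and $\Pi_{[0,1]}$ denotes projection onto $[0,1]$. The *history* at iteration $t$ consists of the initialization and all earlier private releases. The symbols $\mathbb E_t$ and $\Pr_t$ condition on it. A fresh example has gradient $\boldsymbol g_t=[\boldsymbol g_{1,t};\ldots;\boldsymbol g_{L,t}]$ at the parameters $\boldsymbol\theta_{t-1}$, and $F$ is the objective.

**Preconditioned clipping.** SCP-Clip fixes thresholds $C_l>0$, with $C^2=\sum_l C_l^2$. Layer $l$ has a positive diagonal matrix $\mathbf D_{l,t}$ and a scale $\rho_{l,t}=e^{u_{l,t}}$, both determined by the history. The preconditioner and clipping coefficient are

$$\boldsymbol P_{l,t}=e^{u_{l,t}}\mathbf D_{l,t},\qquad \alpha_{l,t}=\min\{1,\;C_l/\|\boldsymbol P_{l,t}\boldsymbol g_{l,t}\|_2\}.$$

A zero gradient has coefficient $1$.

**Private release.** Fix an integer $K\ge1$ and let $\lambda_l=C_l/\sqrt K$. Each example has a slack vector $\boldsymbol s_l\in[0,\lambda_l]^K$, whose coordinates are filled in order until they sum to $\sqrt K\,(C_l-\|\boldsymbol P_{l,t}\boldsymbol g_{l,t}\|_2)_+$. With a batch $\mathbb B_t$, a public constant $B$ and independent noise in each layer, the algorithm releases

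$$[\tilde{\boldsymbol h}_l,\tilde{\boldsymbol s}_l]=\frac1B\Big(\sum_{i\in\mathbb B_t}\big[\alpha^{(i)}_{l,t}\boldsymbol P_{l,t}\boldsymbol g^{(i)}_{l,t},\;\boldsymbol s^{(i)}_l\big]+\mathcal N(\mathbf 0,\sigma^2C^2\boldsymbol I)\Big).\tag{1}$$

The optimizer receives $\tilde{\boldsymbol g}_{l,t}=\boldsymbol P_{l,t}^{-1}\tilde{\boldsymbol h}_l$ and computes $\boldsymbol\theta_t$ and $\mathbf D_{l,t+1}$. Its update rule plays no role below.

**Scale feedback.** Each coordinate of $\hat{\boldsymbol s}_l=\tilde{\boldsymbol s}_l/\lambda_l$ carries centered Gaussian noise of variance $\tau_l^2=\sigma^2C^2K/(B^2C_l^2)$. The scale is updated by

$$u_{l,t+1}=u_{l,t}+\eta_\rho Y_{l,t},\qquad Y_{l,t}=\hat s_{l,1}-\gamma_{l,t},\qquad \gamma_{l,t}=\Pi_{[0,1]}\Big(\frac12+\frac{\hat s_{l,K}}{2C_l}\Big).\tag{2}$$

Let $h_{l,t}(u)$ be the conditional mean of the feedback when iteration $t$ is run at log-scale $u$. In particular, $\mathbb E_tY_{l,t}=h_{l,t}(u_{l,t})$.

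## 3 CONTROLLING CLIPPING ERROR THROUGH OVERSHOOT

**Overshoot.** Given a reference log-scale $u^\star$, call $z=(u-u^\star)_+$ the overshoot. The clipping coefficient at $u$ is at least $e^{-z}$ times the coefficient at $u^\star$. Clipping also never removes more than the whole gradient. The extra error that the theorem must cover is therefore of order $z^2/(1+z^2)$.

**Distance in place of squared distance.** The textbook way to analyze (2) is to expand $z^2$. If the reference moves by $\Delta$, this leaves a product $z\Delta$, which first moments cannot control. We instead follow the length $R=\sqrt{1+z^2}$ of the planar vector $(1,z)$. By the triangle inequality, moving the reference costs at most $\Delta$. Expanding the square inside the root shows that the feedback shortens $R$, on average and up to a noise term, by a multiple of $z^2/(1+z^2)$. This is exactly the quantity to be summed.

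## 4 ANALYSIS

### 4.1 PRIVACY ANALYSIS

For completeness we include the source's Theorem 4.1. The argument is that of Zou et al. (2026) and the source, and the utility proof does not use it.

**Theorem 4.1 (Privacy).** *Under add/remove adjacency, an iteration of SCP-Clip satisfies the standard per-step privacy bound of DP-SGD with threshold $C$ and the same sampling, noise multiplier and accountant.*

*Proof.* Let $r\le C_l$ be the norm of an example's clipped preconditioned gradient in layer $l$. Then

$$\|\boldsymbol s_l\|_2^2\le\lambda_l\|\boldsymbol s_l\|_1=C_l(C_l-r)\le C_l^2-r^2.$$

The example's contribution to (1), concatenated over layers, thus has norm at most $C$. Given the history, (1) is the sampled Gaussian sum of DP-SGD applied to these vectors, and its privacy bound holds in every dimension. All other operations are post-processing. □

### 4.2 UTILITY ANALYSIS

**Condition (moments and sampling).** Given the history, the batch consists of $B$ independent fresh examples, $\mathbb E_t\boldsymbol g_t=\nabla F(\boldsymbol\theta_{t-1})$, and $\mathbb E_t\|\boldsymbol g_{l,t}\|_2^2\le G_l^2$. The reference log-scales $u^\star_{l,t}$ are determined by the history, and $\mathbb E|u_{l,1}-u^\star_{l,1}|<\infty$.

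**Condition (one-sided feedback).** There is $\mu>0$ such that, for all $l$ and $t$,

$$h_{l,t}(u)\le-\mu\min\{u-u^\star_{l,t},\,1\}\qquad\text{for }u>u^\star_{l,t}.\tag{3}$$

The source assumes that $u^\star_{l,t}$ is a root of $h_{l,t}$ and that

$$(u-u^\star_{l,t})\,h_{l,t}(u)\le-\mu\min\{(u-u^\star_{l,t})^2,\,|u-u^\star_{l,t}|\}\qquad\text{for all }u\in\mathbb R.\tag{4}$$

Dividing (4) by $u-u^\star_{l,t}>0$ gives (3). The next theorem therefore contains the source's Theorem 4.2.

**Theorem 4.2 (Utility).** *Assume the moment and sampling condition and (3). Let $\alpha^\star_{l,t}$ be the clipping coefficient with $u^\star_{l,t}$ in place of $u_{l,t}$, and let $V_T=\sum_{t=1}^{T-1}\sum_l\mathbb E|u^\star_{l,t+1}-u^\star_{l,t}|$. For every $T\ge1$ and $\eta_\rho>0$,*

$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\|\tilde{\boldsymbol g}_t-\nabla F(\boldsymbol\theta_{t-1})\|_2^2\le{}&\frac{\sum_lG_l^2}{B}+\frac{\sigma^2C^2}{B^2T}\sum_{t=1}^T\sum_{l=1}^L\mathbb E\|\boldsymbol P_{l,t}^{-1}\|_F^2\\&+\frac2T\sum_{t=1}^T\sum_{l=1}^L\mathbb E\big[(1-\alpha^\star_{l,t})^2\|\boldsymbol g_{l,t}\|_2^2\big]+c\Big(\frac{1+V_T}{\eta_\rho T}+\eta_\rho\Big),\end{aligned}\tag{5}$$

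*where*

$$c=\frac3\mu\sum_lG_l^2\big(1+\tau_l^2+\mathbb E|u_{l,1}-u^\star_{l,1}|\big).$$

Appendix A contains the entire proof. Appendix B also recovers two details that appear only in the source's appendix: Poisson sampling and its explicit value of $c$.

**Explanation of the weaker condition.** Under (3), a scale may stay far below its reference. This shows up in the noise term of (5) and nowhere else. The benefit of (3) is that it can be checked directly from the algorithm.

**Corollary 4.3 (Utility without a stability assumption).** *Assume the moment and sampling condition. Suppose that, for some $p<1/2$, the references are chosen so that*

$$\Pr\nolimits_t\big(e^{u^\star_{l,t}}\|\mathbf D_{l,t}\boldsymbol g_{l,t}\|_2<C_l\big)\le p\qquad\text{for all }l,t.$$

*Then (5) holds with $\mu=1/2-p$.*

These references put more than half of the examples at or above the threshold, so their clipping error may exceed that at equilibrium. The corollary is proved in Appendix B.

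## 5 COMPARISON WITH THE ORIGINAL PROOF

Appendix E of the source is the only earlier proof of the theorem that we know. Both proofs split the error into bias and variance, and both telescope a potential. Our bound on the second moment of the feedback is also mentioned in the source, as a shortcut for fixed batches. Table 1 lists what changes.

Table 1: Ingredients of the two proofs. Equation numbers refer to the source.

| Task | Original proof | Appendix A |
|---|---|---|
| Quantity controlled | Tracking error on both sides | Overshoot only |
| One step of the scale | Piecewise Huber potential, Lipschitz bounds for it and its derivative, second-order Taylor bound (15–17) | Triangle inequality and AM–GM |
| Use of stability | Separate regimes for small and large errors | One inequality at the current overshoot |
| From scale to clipping error | Auxiliary clipped gradient and a Lipschitz estimate in log coordinates (19–20) | The scalar bound $\alpha\ge e^{-z}\alpha^\star$ |
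| Facts about the slack | Closed form of its coordinates and of the feedback (11–14) | Coordinates lie in $[0,\lambda_l]$ |

## 6 RELATED WORK

**Adaptive clipping.** Andrew et al. (2021) introduce the multiplicative update of a clipping threshold from private feedback, and He et al. (2023) apply it per layer. Shulgin & Richtárik (2024) analyze private SGD with quantile clipping when the exact quantile is available. Corollary 4.3 concerns gradient estimation rather than convergence, but includes the cost of learning the scale. The algorithm and the form of (5) are due to the source.

**Tracking a moving target.** Telescoping squared distances against a moving comparator goes back to Zinkevich (2003), who works on a bounded domain. Gibbs & Candès (2021, Theorem 4.2) obtain a similar trade-off between drift and step size for adaptive conformal inference, where the iterates are bounded. Khodadadian (2026) treats affine contractions and measures drift by squared increments.

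**Potentials of linear growth.** The function $\sqrt{1+z^2}$ is the classical Charbonnier, or pseudo-Huber, function (Charbonnier et al., 1994), a smooth relative of the source's potential. Squaring a positive-part recursion is familiar from queueing theory (Kingman, 1962). Zhang et al. (2025) use piecewise Lyapunov functions for SGD on sub-quadratic objectives. We claim none of these tools as new. Our contribution is the reduction of this theorem to overshoot and the resulting proof.

## 7 CONCLUSION

The utility bound for SCP-Clip follows from one inequality for the clipping coefficient and one for the scale update. Neither needs a restoring force below the reference scale. Such a force would matter for bounding the noise term of (5) in terms of the reference scales, which neither the source's theorem nor ours does.

## REFERENCES

Martin Abadi, Andy Chu, Ian Goodfellow, H. Brendan McMahan, Ilya Mironov, Kunal Talwar, and Li Zhang. Deep learning with differential privacy. In *ACM CCS*, 2016.

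Galen Andrew, Om Thakkar, H. Brendan McMahan, and Swaroop Ramaswamy. Differentially private learning with adaptive clipping. In *NeurIPS*, 2021.

Anonymous. Scale-calibrated preconditioning for layer-wise clipping under differential privacy. Submission to ICLR 2027, 2026.

Pierre Charbonnier, Laure Blanc-Féraud, Gilles Aubert, and Michel Barlaud. Two deterministic half-quadratic regularization algorithms for computed imaging. In *IEEE ICIP*, 1994.

Isaac Gibbs and Emmanuel Candès. Adaptive conformal inference under distribution shift. In *NeurIPS*, 2021.

Jiyan He, Xuechen Li, Da Yu, Huishuai Zhang, Janardhan Kulkarni, Yin Tat Lee, Arturs Backurs, Nenghai Yu, and Jiang Bian. Exploring the limits of differentially private deep learning with group-wise clipping. In *ICLR*, 2023.

Sajad Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

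Egor Shulgin and Peter Richtárik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916, 2024.

Yixuan Zhang, Dongyan Huo, Yudong Chen, and Qiaomin Xie. A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression. In *ACM SIGMETRICS*, 2025.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

Shuyan Zou, Shaowei Wang, Zhanxing Zhu, Jin Li, Changyu Dong, Vladimiro Sassone, and Han Wu. SlaClip: Gradient norm slacks can be indicator for adaptive clipping in DP-SGD. In *ICML*, 2026.

## A PROOF OF THE UTILITY BOUND

Squared norms add over layers, so we fix a layer and drop its index. The symbol $C$ still denotes the global threshold. Write $\eta=\eta_\rho$ and

$$z_t=(u_t-u_t^\star)_+,\qquad R_t=\sqrt{1+z_t^2},\qquad w_t=z_t/R_t\le\min\{z_t,1\}.$$

All three quantities are determined by the history.

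**1. Only overshoot adds error.** Since $u_t\le u_t^\star+z_t$, we have $\alpha_t\ge e^{-z_t}\alpha_t^\star\ge\alpha_t^\star-z_t$. So $1-\alpha_t$ lies in $[0,1]$ and is at most $(1-\alpha_t^\star)+z_t$. Hence

$$(1-\alpha_t)^2-2(1-\alpha_t^\star)^2\le\min\{2z_t^2,\,1\}\le\frac{2z_t^2+z_t^2}{1+z_t^2}=3w_t^2,\tag{6}$$

where the minimum is bounded by the average with weights $1$ and $z_t^2$.

Given the history, $\tilde{\boldsymbol g}_t$ is the mean of $B$ independent copies of $\alpha_t\boldsymbol g_t$, plus independent centered noise of covariance $(\sigma C/B)^2\boldsymbol P_t^{-2}$. By Jensen's inequality, its squared bias is at most $\mathbb E_t[(1-\alpha_t)^2\|\boldsymbol g_t\|_2^2]$. Adding the two variances and applying (6) gives

$$\mathbb E_t\|\tilde{\boldsymbol g}_t-\mathbb E_t\boldsymbol g_t\|_2^2\le\frac{G^2}B+\frac{\sigma^2C^2}{B^2}\|\boldsymbol P_t^{-1}\|_F^2+2\,\mathbb E_t\big[(1-\alpha_t^\star)^2\|\boldsymbol g_t\|_2^2\big]+3G^2w_t^2.\tag{7}$$

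**2. Overshoot is small on average.** Let $\Delta_t=|u^\star_{t+1}-u^\star_t|$, taking $u^\star_{T+1}=u^\star_T$. The update (2) gives $z_{t+1}\le|z_t+\eta Y_t|+\Delta_t$. The triangle inequality in the plane, followed by $\sqrt{R^2+a}\le R+a/(2R)$ and $R_t\ge1$, yields

$$R_{t+1}-\Delta_t\le\sqrt{1+(z_t+\eta Y_t)^2}=\sqrt{R_t^2+2\eta z_tY_t+\eta^2Y_t^2}\le R_t+\eta w_tY_t+\tfrac12\eta^2Y_t^2.\tag{8}$$

Condition (3) and $0\le w_t\le\min\{z_t,1\}$ give $\mathbb E_t[w_tY_t]\le-\mu w_t^2$. Also, $Y_t$ is a difference of two numbers in $[0,1]$ plus an $\mathcal N(0,\tau^2)$ variable, so $\mathbb EY_t^2\le2(1+\tau^2)$. Sum (8) over $t$, use $R_1-R_{T+1}\le z_1$, and take expectations:

$$\frac1T\sum_{t=1}^T\mathbb Ew_t^2\le\frac1\mu\Big(\frac{\mathbb Ez_1+\sum_{t<T}\mathbb E\Delta_t}{\eta T}+\eta(1+\tau^2)\Big).\tag{9}$$

Average the expectation of (7) over $t$, insert (9), bound $\sum_{t<T}\mathbb E\Delta_t$ by $V_T$, and sum over layers. This is (5). □

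## B EXTENSIONS

Nothing in this appendix is needed for Theorem 4.2. We keep the notation of Appendix A and write $\xi\sim\mathcal N(0,\tau^2)$ for the noise in $\hat s_K$.

**Proof of Corollary 4.3.** Let $u>u_t^\star$. An example has nonzero slack only if its preconditioned norm is below $C_l$, so at log-scale $u$ we have $\mathbb E_t\hat s_1\le p$. Slack is nonnegative, so $\gamma_t\ge\Pi_{[0,1]}(1/2+\xi/(2C_l))$. The right side has mean $1/2$ by symmetry. Thus $h_t(u)\le p-1/2$, which implies (3) with $\mu=1/2-p$. □

**Poisson sampling.** Suppose each of $n$ examples enters the batch independently with probability $B/n$, and a fresh example is uniform on the dataset. For any per-example quantity $f$, the sum $B^{-1}\sum_{i\in\mathbb B_t}f^{(i)}$ has mean $\mathbb E_tf$ and total variance at most

$$\frac1{B^2}\sum_{i=1}^n\frac Bn\,\mathbb E_t\|f^{(i)}\|_2^2=\frac{\mathbb E_t\|f\|_2^2}B.$$

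So (7) is unchanged. Moreover, $\hat s_1$ has mean in $[0,1]$ and variance at most $1/B+\tau^2$. Since $|\gamma_t-\frac12|\le\frac12$,

$$\mathbb E_tY_t^2\le2\,\mathbb E_t(\hat s_1-\tfrac12)^2+\tfrac12\le1+2/B+2\tau^2.$$

Thus (9) and Theorem 4.2 hold with $\tau_l^2+1/B$ in place of $\tau_l^2$.

**The source's explicit constant.** The factor $3$ in (6) can be lowered to $2$. Put $r=e^{-z_t}$ and write $1-r=\kappa z_t$ with $\kappa\in[0,1]$. From $\alpha_t\ge r\alpha_t^\star$ we get

$$0\le1-\alpha_t\le r(1-\alpha_t^\star)+\kappa R_tw_t.$$

Since $r^2+\kappa^2R_t^2=r^2+(1-r)^2+\kappa^2\le2$, the Cauchy–Schwarz inequality gives $(1-\alpha_t)^2\le2(1-\alpha_t^\star)^2+2w_t^2$. Keeping each layer's own path length in (9) then shows that, under either sampling rule, (5) holds with

$$c=\frac2\mu\Big[\max_lG_l^2+\sum_lG_l^2\big(\mathbb E|u_{l,1}-u^\star_{l,1}|+1+2/B+\tau_l^2\big)\Big].$$

This is the constant in equation 24 of the source.
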